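\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\UA}[1]{U^{#1}_{\mathrm{AIPW}}}

\title{Asymptotic Normality of Active $U$-Statistics without Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An active $U$-statistic is computed from labels queried with probabilities that are learned from the data. Wang, Huo, Peng and Zou (2026) showed that it is asymptotically normal by linearizing it and coupling the learned sampling rule with its limit. We give a simpler, self-contained proof that uses neither the coupling nor a linearization under the learned rule. The statistic is affine in each inverse probability weight, so the learned weights can be replaced one at a time, and the Cauchy--Schwarz inequality bounds the total cost. What remains is an ordinary $U$-statistic of i.i.d.\ observations. The proof gives the full theorem under weaker assumptions: the learned rule may converge at any rate, and its limit need not be bounded away from zero.
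\end{abstract}

\section{Introduction}

Many parameters, among them Gini's mean difference and Kendall's rank correlation, have the form
\[
\theta^*=\E[h(Y_1,\ldots,Y_r)],
\]
with $Y_1,\ldots,Y_r$ i.i.d.\ and $h$ a symmetric, square-integrable kernel. When $n$ labels are observed, $\theta^*$ is estimated by a $U$-statistic, the average of $h$ over all $r$-element subsets of the sample \citep{hoeffding}.

When labels are expensive, active inference \citep{zrnic} predicts each of them from a covariate, queries a random subset, and corrects the predictions by inverse probability weighting. \citet{wang} carried this out for $U$-statistics. Their main inferential result, Theorem~2.4 of their paper, is a central limit theorem (CLT) with the resulting confidence intervals. The obstacle is that each query probability depends on the whole sample, so the weighted observations are not independent.

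This paper reproves that theorem. The starting point is that the characteristic function of the weight $\xi/p$, where $\xi\sim\Ber(p)$, has derivative $\ii e^{\ii u/p}$. Changing $p$ to $q$ therefore moves its value at $u$ by at most $\frac12u^2|1/p-1/q|$. In the rescaled statistic each of the $n$ weights has a coefficient of order $n^{-1/2}$. So the cost of changing all of them is of the order of the error in the sampling rule. The paper contains the following.
\begin{itemize}
\item We prove the CLT (Theorem~\ref{thm:clt}) from one replacement inequality and Hoeffding's classical theorem for i.i.d.\ data. Both are proved in Appendix~\ref{app:lemmas}, and no result of \citet{wang} is used.
\item The same proof relaxes both assumptions on the sampling rule. A rate of $n^{-1/2}$ becomes consistency in relative error, and uniform positivity becomes a second-moment condition.
\item As complements, not needed for the CLT, we correct the constant in the optimal sampling rule and find the limit of the normalized statistic.
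\end{itemize}

\subsection{Related works}

\paragraph{$U$-statistics}
The i.i.d.\ CLT and its proof by projection are due to \citet{hoeffding}. \citet{han} studies $U$-processes with random multipliers, including those arising from sampling designs. The closest work is \citet{wang}. The estimator, the limiting variance and the plan of comparing the learned rule with a fixed one are taken from there. We know of no other proof of their theorem.

\paragraph{Active inference}
For means and M-estimators in the batch setting, \citet{zrnic} assume that the learned rule equals its limit with probability tending to one. \citet{kluger} treat multiwave sampling by proving a linear expansion and rewriting it with nearby independent weights; they also need no rate for the rule. \citet{ma} combine a coupling with Donsker conditions for asymptotically linear estimators. \citet{skalnes} use design-based limit theorems for Z-estimators and also cover fixed-size sampling.

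\paragraph{The replacement method}
Exchanging independent variables one at a time is the method of \citet{lindeberg}. It was developed for multilinear polynomials by \citet{rotar} and \citet{mossel}, and for smooth functions by \citet{chatterjee}. Lemma~\ref{lem:replace} is an instance of it. Our contribution is to apply it conditionally on the data, between two sets of inverse probability weights, where only the means match and no third moments are needed.

\section{Active Inference for $U$-statistics}

\subsection{AIPW $U$-statistic}

Let $(X_i,Y_i)$, $i\in[n]$, be i.i.d.\ copies of $(X,Y)$, with $X$ taking values in $\mathcal X$. A fixed model $\mu$ gives predictions $\hat Y_i=\mu(X_i)$. Throughout, $I$ and $J$ range over the $r$-element subsets of $[n]$. Put
\[
H_I=h(Y_i:i\in I),\qquad \hat H_I=h(\hat Y_i:i\in I),\qquad \Delta_I=H_I-\hat H_I .
\]
As in \citet{wang}, $H_I$ and $\hat H_I$ are square-integrable. For $w\in\mathbb R^n$ write $w_S=\prod_{i\in S}w_i$ and
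\begin{equation}\label{eq:U}
U(w)=\binom nr^{-1}\sum_I\big(\hat H_I+\Delta_I w_I\big).
\end{equation}

Let $\F_n$ be the $\sigma$-field generated by the sample and by any auxiliary data used to learn the sampling rule. The query probabilities form an $\F_n$-measurable vector $p\in[0,1]^n$. Given $\F_n$, the query indicators $\xi_i\sim\Ber(p_i)$ are independent. The augmented inverse probability weighting (AIPW) $U$-statistic is
\[
\UA{p}=U(\xi_1/p_1,\ldots,\xi_n/p_n),
\]
with the convention $0/0=0$. When $p_i=\pi(X_i)$ we write $\UA{\pi}$.

Let $h_1(y)=\E[h(y,Y_2,\ldots,Y_r)]$ and $h_1^\mu(y)=\E[h(y,\hat Y_2,\ldots,\hat Y_r)]$, and put $\delta=h_1(Y)-h_1^\mu(\hat Y)$. For a fixed rule $\pi:\mathcal X\to(0,1]$ define
\[
M(\pi)=\E\left[\frac{\Delta_{[r]}^2}{\pi(X_1)\cdots\pi(X_r)}\right],
\qquad
\sigma^2(\pi)=r^2\,\Var\left(h_1^\mu(\hat Y)+\delta\,\frac{\xi}{\pi(X)}\right),
\]
where $\xi\sim\Ber(\pi(X))$ given $(X,Y)$. Under a fixed rule the statistic is an ordinary $U$-statistic, and Hoeffding's theorem reads as follows.

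\begin{proposition}[CLT under a fixed rule]\label{prop:fixed}
If $M(\pi)<\infty$, then $\sqrt n(\UA{\pi}-\theta^*)\xrightarrow{d}\mathcal N(0,\sigma^2(\pi))$ and $n\Var(\UA{\pi})\to\sigma^2(\pi)$.
\end{proposition}

\subsection{Optimal sampling rule}

Let $s(X)=\E[\delta^2\mid X]$. Conditioning on $(X,Y)$ gives
\begin{equation}\label{eq:var}
\sigma^2(\pi)=r^2\left\{\Var(h_1(Y))+\E\left[\frac{s(X)}{\pi(X)}-s(X)\right]\right\},
\end{equation}
and we take this formula as the definition when $\pi$ has zeros. Its minimizer is the familiar allocation of \citet{neyman}, truncated at one; compare \citet{wangzouwang} and \citet{schmutz}.

\begin{proposition}[Optimal sampling probabilities]\label{prop:opt}
Let $c>0$ and $\pi_c=\min\{1,c\sqrt s\}$. Every $\pi:\mathcal X\to[0,1]$ with $\E[\pi(X)]\le\E[\pi_c(X)]$ satisfies $\sigma^2(\pi)\ge\sigma^2(\pi_c)$.
\end{proposition}

For a budget of $n_b$ labels, put $\rho=n_b/n$ and choose $c$ with $\E[\pi_c(X)]=\rho$. By continuity this is possible whenever $0<\rho<\Prob(s(X)>0)$. Theorem~2.2 of \citet{wang} takes $c=\rho/\E[\sqrt{s(X)}]$. That value is right when the truncation is inactive, but otherwise it leaves part of the budget unspent.

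For example, let $r=1$, $h(y)=y$ and $\mu(x)=x$. Let $X$ be uniform on $\{1,9\}$, and let $Y=X\pm X$ with an independent fair sign, so that $s(x)=x^2$. For $\rho=3/4$ their constant gives $(\pi(1),\pi(9))=(3/20,1)$. The rule $(1/2,1)$ also meets the budget and has strictly smaller variance.

\subsection{Active $U$-statistics}

Given a score $V\ge0$ with $0<\E[V(X)]<\infty$, \citet{wang} use the learned rule and its population version
\[
\hat\pi(x)=\rho\,\frac{V(x)}{\bar V},\qquad
\pi^*(x)=\rho\,\frac{V(x)}{\E[V(X)]},\qquad\text{where } \bar V=\frac1n\sum_{j=1}^nV(X_j).
\]
For $\tau\in[0,1]$ these are trimmed to $\hat\pi_\tau=\tau\hat\pi+(1-\tau)\rho$ and $\pi^*_\tau=\tau\pi^*+(1-\tau)\rho$. Their statement presupposes that the trimmed rules are probabilities, and that $\rho$, on which the limiting variance depends, is fixed. We do the same; Appendix~\ref{app:clt} also covers a varying $\rho$.

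\paragraph{Asymptotic normality}
We measure the distance from the query probabilities $p$ to a fixed rule $\pi$ by
\[
\varepsilon_n=\max_{i\in[n]}\left|\frac{\pi(X_i)}{p_i}-1\right|,
\]
with $\varepsilon_n=\infty$ if some $p_i=0$. The last sentence of the next theorem is Theorem~2.4 of \citet{wang}.

\begin{theorem}[CLT under a learned rule]\label{thm:clt}
Let $\pi:\mathcal X\to(0,1]$ satisfy $M(\pi)<\infty$, and suppose that $\varepsilon_n\to0$ in probability. Then
\[
\sqrt n\,(\UA{p}-\theta^*)\xrightarrow{d}\mathcal N(0,\sigma^2(\pi)).
\]
If also $\Var(h_1(Y))>0$ and $\hat\sigma^2\to\sigma^2(\pi)$ in probability, then the interval $\UA{p}\pm z_{1-\alpha/2}\,\hat\sigma/\sqrt n$ covers $\theta^*$ with probability tending to $1-\alpha$. In particular, under Assumption~\ref{ass} these conclusions hold with $p_i=\hat\pi_\tau(X_i)$ and $\pi=\pi_\tau^*$, for every $\tau\in[0,1]$.
\end{theorem}

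The proof is the following bound, valid for all $n\ge r$, $t\in\mathbb R$ and $\varepsilon>0$:
\begin{equation}\label{eq:main}
\left|\E e^{\ii t\sqrt n(\UA{p}-\theta^*)}-\E e^{\ii t\sqrt n(\UA{\pi}-\theta^*)}\right|
\le\frac{r^2t^2}{2}\,\varepsilon(1+\varepsilon)^{r-1}M(\pi)+2\,\Prob(\varepsilon_n>\varepsilon).
\end{equation}

For a fixed score $V>0$ the condition on $\varepsilon_n$ holds automatically. Indeed, $\pi^*_\tau/\hat\pi_\tau$ lies between $1$ and $\bar V/\E[V(X)]$, which tends to $1$ by the law of large numbers. If some $\hat\pi_\tau(X_i)$ exceeds one, truncating it at one does not increase $\varepsilon_n$.

\paragraph{Comparison with the coupling proof}
\citet{wang} combine three Hoeffding decompositions into a linear expansion, their equation~(4), and use it under both $\hat\pi$ and $\pi^*$. They then generate both sets of indicators from common uniform variables and bound the difference of the two linear terms. The expansion is derived for a fixed rule. Under $\hat\pi$ the weights are dependent, so its remainder needs a further estimate, which their proof leaves implicit.

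Inequality~\eqref{eq:main} compares the two statistics whole. It removes the expansion under $\hat\pi$, its remainder and the coupling. The projection is needed only once, for i.i.d.\ data.

\paragraph{Normalized AIPW $U$-statistics}
The algorithm of \citet{wang} returns a normalized statistic. With $W_i=\xi_i/p_i$, it is
\[
\UA{p,N}=\binom nr^{-1}\sum_I\hat H_I+\frac{\sum_I\Delta_IW_I}{\sum_IW_I}.
\]
Their CLT is stated for the unnormalized one. Normalization centers $\delta$, which in general changes the limiting variance.

\begin{corollary}[CLT for the normalized statistic]\label{cor:norm}
Suppose that $M(\pi)<\infty$, $\E[1/\pi(X)]<\infty$ and $\varepsilon_n\to0$ in probability. Then $\sqrt n(\UA{p,N}-\theta^*)$ converges in distribution to a centered normal law with variance
\[
r^2\left\{\Var(h_1(Y))+\E\left[(\delta-\E\delta)^2\left(\frac1{\pi(X)}-1\right)\right]\right\}.
\]
\end{corollary}

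\section{Discussion}

The replacement argument uses two features of the problem: the statistic is affine in each weight, and the weights are independent given the data. Sequential and fixed-size sampling lack the second feature and are not covered. The argument compares distributions, which is all that the CLT asks for. Unlike a coupling, it does not produce versions of the two estimators that are close in probability. Finally, we have not revisited the results of \citet{wang} on variance estimation or on empirical risk minimization.

\appendix

\section{Technical proofs}

Beyond elementary inequalities, the proofs use only the CLT for i.i.d.\ sums, L\'evy's continuity theorem and Slutsky's lemma.

\subsection{Assumptions}

These are the conditions of Assumption~A.1 in \citet{wang}. They enter only when we check that their theorem is a special case of Theorem~\ref{thm:clt}.

\begin{assumption}[Original conditions on the sampling rule]\label{ass}
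\leavevmode
\begin{enumerate}
\item[(H1)] For some $\pi_{\min}>0$, $\pi^*(X)\ge\pi_{\min}$ a.s.\ and $\Prob(\min_i\hat\pi(X_i)\ge\pi_{\min}/2)\to1$.
\item[(H2)] $\max_i|\hat\pi(X_i)-\pi^*(X_i)|=O_p(n^{-1/2})$.
\end{enumerate}
\end{assumption}

\subsection{Useful lemmas}\label{app:lemmas}

\begin{lemma}[Replacing the weights]\label{lem:replace}
Let the coefficients $\hat H_I,\Delta_I$ in \eqref{eq:U} be constants. Let $p,q\in(0,1]^n$ satisfy $|q_j/p_j-1|\le\varepsilon$ for all $j$. Let $W$ and $W'$ each have independent coordinates, with $p_jW_j\sim\Ber(p_j)$ and $q_jW'_j\sim\Ber(q_j)$. Then for every real $t$,
\[
\left|\E e^{\ii t\sqrt n\,U(W)}-\E e^{\ii t\sqrt n\,U(W')}\right|
\le\frac{r^2t^2}{2}\,\varepsilon(1+\varepsilon)^{r-1}\binom nr^{-1}\sum_I\frac{\Delta_I^2}{q_I}.
\]
\end{lemma}

\begin{proof}
The characteristic function $\varphi_a(u)=1-a+ae^{\ii u/a}$ of $\Ber(a)/a$ satisfies $\varphi_a(0)=1$ and $\varphi_a'(u)=\ii e^{\ii u/a}$. Since $|e^{\ii x}-e^{\ii y}|\le|x-y|$, integration gives
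\begin{equation}\label{eq:one}
|\varphi_{p_j}(u)-\varphi_{q_j}(u)|\le\frac{u^2}{2}\left|\frac1{p_j}-\frac1{q_j}\right|\le\frac{\varepsilon u^2}{2q_j}.
\end{equation}
Next, $U(w)=A_j+B_jw_j$, where $A_j$ and $B_j=\binom nr^{-1}\sum_{I\ni j}\Delta_Iw_{I\setminus\{j\}}$ do not involve $w_j$. This sum has $\frac rn\binom nr$ terms, so by Cauchy--Schwarz
\begin{equation}\label{eq:cs}
nB_j^2\le r\binom nr^{-1}\sum_{I\ni j}\Delta_I^2\,w_{I\setminus\{j\}}^2 .
\end{equation}

Now change $p_j$ to $q_j$ for $j=1,\ldots,n$ in turn, keeping the weights $w_1,\ldots,w_n$ independent. At every stage $\E[w_k^2]$ is $1/p_k$ or $1/q_k$, hence at most $(1+\varepsilon)/q_k$. Integrate out $w_j$ first. By \eqref{eq:one} and \eqref{eq:cs}, step $j$ changes $\E e^{\ii t\sqrt n\,U(w)}$ in modulus by
\begin{align*}
\left|\E\left[e^{\ii t\sqrt nA_j}\left\{\varphi_{p_j}(t\sqrt nB_j)-\varphi_{q_j}(t\sqrt nB_j)\right\}\right]\right|
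&\le\frac{\varepsilon t^2}{2q_j}\,\E[nB_j^2]\\
&\le\frac{rt^2}{2}\,\varepsilon(1+\varepsilon)^{r-1}\binom nr^{-1}\sum_{I\ni j}\frac{\Delta_I^2}{q_I}.
\end{align*}
Sum over $j$. Each $I$ is counted $r$ times.
\end{proof}

The second lemma is classical. We include its standard proof for completeness.

\begin{lemma}[\citealp{hoeffding}]\label{lem:hoeffding}
Let $Z_1,Z_2,\ldots$ be i.i.d., and let $K_I=k(Z_i:i\in I)$ for a symmetric, square-integrable kernel $k$ with mean $\theta$. Put $k_1(z)=\E[k(z,Z_2,\ldots,Z_r)]$, $v=r^2\Var(k_1(Z_1))$ and $\bar K=\binom nr^{-1}\sum_IK_I$. Then $\sqrt n(\bar K-\theta)\xrightarrow{d}\mathcal N(0,v)$ and $n\Var(\bar K)\to v$.
\end{lemma}

\begin{proof}
We may assume $\theta=0$. With $R_I=K_I-\sum_{i\in I}k_1(Z_i)$,
\[
\bar K=\frac rn\sum_{i=1}^nk_1(Z_i)+\bar R,\qquad \bar R=\binom nr^{-1}\sum_IR_I .
\]
If $I\cap J\subseteq\{i\}$, then given $Z_i$ the variables $R_I$ and $R_J$ are independent with mean zero, so $\E[R_IR_J]=0$. The pairs with $|I\cap J|\ge2$ are a fraction at most $\binom r2(r/n)^2$ of all pairs, and for them $|\E[R_IR_J]|\le\E[R_{[r]}^2]<\infty$. Hence $n\E[\bar R^2]\to0$, and both claims follow from the corresponding facts for the i.i.d.\ sum.
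\end{proof}

\subsection{Proof of Proposition~\ref{prop:fixed}}

\begin{proof}
Under a fixed rule the triples $Z_i=(X_i,Y_i,W_i)$, with $W_i=\xi_i/\pi(X_i)$, are i.i.d., and $\UA{\pi}=\bar K$ for $K_I=\hat H_I+\Delta_IW_I$. Given the sample, the $W_i$ are independent with mean $1$ and second moment $1/\pi(X_i)$. Therefore
\[
\E[K_I^2]\le2\E[\hat H_I^2]+2M(\pi)<\infty,\qquad \E[K_I]=\theta^*,
\]
and
\[
\E[K_{[r]}\mid Z_1]=h_1^\mu(\hat Y_1)+\{h_1(Y_1)-h_1^\mu(\hat Y_1)\}W_1 .
\]
Apply Lemma~\ref{lem:hoeffding}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:opt}}

\begin{proof}
For each $x$, the function $u\mapsto s(x)/u+u/c^2$ is minimized on $[0,1]$ at $u=\pi_c(x)$. Taking expectations,
\[
\E\left[\frac{s(X)}{\pi(X)}\right]-\E\left[\frac{s(X)}{\pi_c(X)}\right]\ge\frac{\E[\pi_c(X)]-\E[\pi(X)]}{c^2}\ge0 .
\]
The second expectation is finite because $s/\pi_c=\max\{s,\sqrt s/c\}$. Now use \eqref{eq:var}.
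\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt}}\label{app:clt}

\begin{proof}
Condition on $\F_n$, which fixes $\hat H_I$, $\Delta_I$, $p$ and $q_j=\pi(X_j)$. On the event $\{\varepsilon_n\le\varepsilon\}\in\F_n$, Lemma~\ref{lem:replace} bounds the difference of the two conditional characteristic functions. Off this event the difference is at most $2$. Since $\E[\Delta_I^2/q_I]=M(\pi)$, taking expectations gives \eqref{eq:main}.

Let $n\to\infty$ and then $\varepsilon\to0$. The left side of \eqref{eq:main} tends to zero for every $t$, so Proposition~\ref{prop:fixed} and L\'evy's continuity theorem give the CLT. If $\Var(h_1(Y))>0$, then $\sigma^2(\pi)>0$ by \eqref{eq:var}, and the coverage claim follows from Slutsky's lemma.

Finally, suppose that Assumption~\ref{ass} holds. Then $\rho=\E[\pi^*(X)]\ge\pi_{\min}$, so $\pi^*_\tau(X)\ge\pi_{\min}$ a.s.\ and $M(\pi^*_\tau)\le\pi_{\min}^{-r}\E[\Delta_{[r]}^2]<\infty$. With probability tending to one, all $\hat\pi_\tau(X_i)$ are at least $\pi_{\min}/2$, and then
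\[
\varepsilon_n\le\frac{2\tau}{\pi_{\min}}\max_i|\hat\pi(X_i)-\pi^*(X_i)|=o_p(1).\qedhere
\]
\end{proof}

The last step does not use the formula for $\hat\pi$. It applies to any $\F_n$-measurable estimate satisfying Assumption~\ref{ass}, such as one built from an estimated score.

It also allows $\rho_n=n_b/n$ to vary with $n$. If $\rho_n\to\rho$, take for $\pi$ the rule $\pi^*_\tau$ with budget fraction $\rho$. This multiplies every ratio $\pi^*_\tau(X_i)/p_i$ by $\rho/\rho_n\to1$, so still $\varepsilon_n=o_p(1)$. If $\rho_n\in[\pi_{\min},1]$ has no limit, the same argument along convergent subsequences gives $\sqrt n(\UA{\hat\pi_\tau}-\theta^*)/\sigma(\pi^*_\tau)\xrightarrow{d}\mathcal N(0,1)$ whenever $\Var(h_1(Y))>0$.

\subsection{Proof of Corollary~\ref{cor:norm}}

\begin{proof}
This is the usual linearization of a ratio. The proofs of Proposition~\ref{prop:fixed} and Theorem~\ref{thm:clt} apply unchanged when $(\hat H_I,\Delta_I)$ is any pair of symmetric, square-integrable functions of $(X_i,Y_i)_{i\in I}$ for which $M(\pi)$ is finite. The center is then $\E[K_{[r]}]$ and the variance is $r^2\Var(\E[K_{[r]}\mid Z_1])$, both computed under the fixed rule.

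Let $d=\E[\Delta_{[r]}]=\E\delta$, and put
\[
D=\binom nr^{-1}\sum_IW_I,\qquad S=\binom nr^{-1}\sum_I(\Delta_I-d)W_I .
\]
Since $\E[1/\pi(X)]<\infty$, the theorem applies to the pairs $(0,1)$, $(0,\Delta_I-d)$ and $(\hat H_I+d,\Delta_I-d)$. The first two give $D=1+o_p(1)$ and $S=O_p(n^{-1/2})$. On the event $D>0$, whose probability tends to one,
\[
\UA{p,N}=\binom nr^{-1}\sum_I(\hat H_I+d)+\frac SD
=\binom nr^{-1}\sum_I\big\{\hat H_I+d+(\Delta_I-d)W_I\big\}+o_p(n^{-1/2}).
\]
The last average is the AIPW statistic of the third pair. Its center is $\theta^*$ and its projection is $h_1(Y)+(\delta-d)(\xi/\pi(X)-1)$. Conditioning on $(X,Y)$ gives the stated variance.
\end{proof}

\end{document}
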